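# Distribution-Free Estimation of Homophily in Networks of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies link formation with agent fixed effects and an unknown error distribution when each agent has only a few links. It makes two main contributions. First, it finds an exact two-way analogue of Manski's sign restriction: the tetrad contrast of the linear index has the sign of the value of a zero-sum game built from observed link probabilities. A special regressor then has to cover the range of the fixed effects, but not that of the errors, and the required multiple of that range is sharp. Second, it estimates homophily at the optimal rate $\sqrt n$ from one network of $n$ agents with bounded average degree. If one regressor has enough variation at the level of the dyad, no exclusion restriction or density estimate is needed, and the fixed effects may be arbitrary bounded functions of all the covariates. For a special regressor with known density, a one-step version of the estimator is asymptotically normal.

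*Keywords:* Network formation, Fixed effects, Sparse networks, Special regressor, Zero-sum games.

## 1 Introduction

Most people have a handful of close ties, however large the population around them. This makes homophily hard to measure. Two groups may be well connected because their members value each other's attributes, or because they are sociable, and a handful of links does not reveal how sociable anyone is. With logistic errors, sociability can be differenced out exactly (Graham, 2017). I show that it can also be removed exactly when the error distribution is unknown.

The starting point is the model of Candelaria (2020), in which agents $i$ and $j$ link according to
$$
D_{ij}=\mathbf 1\left[v_{ij}+W_{ij}'\theta_0+A_i+A_j-U_{ij}\ge 0\right].\tag{1}
$$
Here $v_{ij}$ is a continuous regressor, $W_{ij}=g_0(X_i,X_j)$ is built from observed attributes, $A_i$ is a fixed effect, and $U_{ij}$ has an unknown distribution.

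Candelaria identifies $\theta_0$ by treating $v_{ij}$ as a special regressor (Lewbel, 2000). This requires $v_{ij}$ to be conditionally independent of the unobservables, and its support to contain that of $U_{ij}-A_i-A_j-W_{ij}'\theta_0$. Every type of pair must therefore become almost certain to link at high values of $v_{ij}$. That is impossible when all link probabilities are of order $1/n$. Even where it holds, reliance on the tails can make estimation slow (Khan and Tamer, 2010). Candelaria's second argument, a sign comparison within groups of four agents, also operates in the tails of $v_{ij}$.

My first contribution is a sign restriction that does not use the tails. Take two row types and two column types. One player chooses a row type and a shift of $v$, and her opponent chooses a column type and a further shift. The payoff is the resulting link probability, signed as in matching pennies. Theorem 3.1 shows that the value of this game has the sign of the tetrad contrast of $v_{ij}+W_{ij}'\theta_0$, whatever the distributions of the errors and fixed effects.

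The reason is that a player can give each of her types a random subsidy distributed like the *other* type's fixed effect. The fixed effect plus the subsidy then has the same law for both types. The econometrician does not know this strategy, but its existence pins down the value. Theorem 3.2 shows that the leading constant in the resulting support condition cannot be reduced.

My second contribution is an estimator. The value of a game is Lipschitz in its payoffs, so no ill-posed deconvolution arises. Theorems 4.1 and 4.2 give the rate $\sqrt n$ at bounded degree, and consistency whenever the number of links diverges. Knowing the error distribution and all the fixed effects would not improve this rate. When $v_{ij}$ varies at the dyad level, the result needs no exclusion restriction. Theorem 4.3 gives a normal limit in Candelaria's sampling design.

These results have costs. The errors have a common distribution, whereas Candelaria permits general heteroskedasticity, so the two sets of assumptions are not nested. The rates require the additive fixed effects to have bounded dispersion. The normal limit requires a known density for $v_{ij}$.

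To my knowledge, no earlier distribution-free estimator of this model is root-$n$ consistent when all link probabilities are of order $1/n$. The exact differencing methods of Charbonneau (2017), Graham (2017), and Chen and Wu (2026) use logistic errors. Gao, Li and Xu (2026) allow strategic interaction and obtain distribution-free tetrad bounds, with point identification in the logistic case. Toth (2017) uses a rank argument with continuous attributes and a nonparametric first step. Gao (2020), Gao, Li and Xu (2023), and Zeleneev (2026) work with agent-specific link probabilities, which can be learned only as degrees grow. Qu, Chen, Yan and Chen (2025) extend the special regressor method to directed networks and retain its support condition.

For panels with one fixed effect, the sign restriction is due to Manski (1987). Chamberlain (2010) shows that root-$n$ estimation in a two-period panel is special to the logit. A sparse network differs from a short panel because each agent has many potential partners with observed covariates.

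Several ingredients have precedents. Exchanging two unknown convolution factors is the cross-relation of blind channel identification (Xu, Liu, Tong and Kailath, 1995). Choosing weights to make a spectral norm small follows Armstrong, Weidner and Zeleneev (2022). The normal limit uses a doubly robust moment with nonunique nuisance functions, as in Bennett et al. (2022), and the sparse-network variance decomposition of Graham (2024). Botosaru, Loh and Muris (2024) characterize identified sets through a different minimax problem.

Section 2 describes the model, Section 3 treats identification, Section 4 treats estimation, and Section 5 concludes. All proofs are in the Appendix.

## 2 Network formation model

There are $n$ agents and links are undirected. The researcher observes $X_i$ for every agent, and $D_{ij}$ and $v_{ij}=v_{ji}$ for every dyad. The function $g_0$ is known, symmetric and bounded, with values in $\mathbb R^K$. Attributes may be discrete or continuous.

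Each agent has two fixed effects, $A_i\in\mathbb R$ and $S_i>0$. Let $\Omega_n$ be the $\sigma$-field generated by the covariates, the fixed effects, and any latent variables that determine them.

**Assumption 2.1.** *Given $\Omega_n$, the links $D_{ij}$, $i<j$, are independent, and*
$$
\Pr[D_{ij}=1\mid\Omega_n]=S_iS_j\,F\left(v_{ij}+W_{ij}'\theta_0+A_i+A_j\right).\tag{2}
$$
*The unknown function $F\ge0$ is bounded and nondecreasing, and may change with $n$.*

Equation (1), with i.i.d. errors independent of $\Omega_n$, is the case $S_i=1$. If agents must first meet, and do so with probability proportional to $S_iS_j$, then (2) holds with $F$ a multiple of the distribution function of $U_{ij}$. Sparsity can thus come from rare meetings or from a low intercept. The factors $S_i$ allow heavy-tailed degrees.

### 2.1 Notation

The parameter $\theta_0$ lies in a compact box $\Theta$ with nonempty interior. Suppose $|A_i|\le\bar A$, and let $\bar B$ be the supremum of $|g_0(x,x')'\theta|$ over $x,x'$ and $\theta\in\Theta$. Since $F$ absorbs a common intercept, $\bar A$ restricts only the dispersion of the fixed effects. I use only values of $v_{ij}$ in a window $[-L,L]$, where
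$$
L>2\bar A+5\bar B,\qquad R=\bar A+\bar B,\qquad T=L+2\bar A+\bar B.\tag{3}
$$
On this window the argument of $F$ in (2) lies in $[-T,T]$.

Throughout, $a,b\in\{-1,1\}$. A *tetrad* is a list $\sigma=(x_1,x_{-1};y_1,y_{-1})$ of attribute values. Put $w_{ab}=g_0(x_a,y_b)$, and define the tetrad's *contrast* as $\tilde W_\sigma=\sum_{a,b}ab\,w_{ab}$. Then
$$
w_{ab}=w_a^{\rm row}+w_b^{\rm col}+ab\,\tilde W_\sigma/4,\tag{4}
$$
where
$$
w_a^{\rm row}=\sum_{a',b'}\Big(\frac18+\frac{aa'}4\Big)w_{a'b'},\qquad
w_b^{\rm col}=\sum_{a',b'}\Big(\frac18+\frac{bb'}4\Big)w_{a'b'}.
$$
In each sum the absolute values of the coefficients add to one. Hence $|\theta'w_a^{\rm row}|\le\bar B$ and $|\theta'w_b^{\rm col}|\le\bar B$ on $\Theta$.

In each game below, Row chooses $(a,u)$ and Column chooses $(b,s)$, both from $\{-1,1\}\times[-R,R]$. Column then pays Row the amount $\Pi((a,u),(b,s))$. Payoffs extend bilinearly to mixed strategies $p$ and $q$. Define
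$$
\operatorname{val}\Pi=\sup_p\,\inf_{(b,s)}\Pi(p,(b,s)).
$$
The value is monotone in $\Pi$, and $\operatorname{val}(\Pi+c)=\operatorname{val}\Pi+c$ for constants $c$. It is therefore 1-Lipschitz in the supremum norm.

## 3 Identification

This section uses only the distribution of a single dyad, $(D_{ij},v_{ij},X_i,X_j)$, so the degrees play no role.

### 3.1 Point Identification Result: A Two-Way Sign Restriction

**Assumption 3.1.1.** *The triples $(X_i,A_i,S_i)$ are i.i.d. with $\mathbb ES_i<\infty$. Given $(X_i,X_j)$, the regressor $v_{ij}$ is independent of $(A_i,S_i,A_j,S_j)$.*

**Assumption 3.1.2.** *The support of $v_{ij}$ given $(X_i,X_j)$ contains $[-L,L]$, and $F$ is continuous and strictly increasing on $[-T,T]$. The case $\bar A=L=\infty$ is allowed, with the corresponding intervals read as $\mathbb R$.*

The first assumption is the special regressor's exclusion restriction, which Section 4 relaxes. The second places no condition on the support or moments of the errors beyond the range $[-T,T]$.

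Let $\mu_x(E)=\mathbb E[S_i\mathbf 1(A_i\in E)\mid X_i=x]$. The link probability given $(v_{ij},X_i,X_j)=(v,x,y)$ is
$$
P(v,x,y)=\iint F\big(v+g_0(x,y)'\theta_0+\alpha+\beta\big)\,\mu_x(d\alpha)\,\mu_y(d\beta).\tag{5}
$$
It is continuous in $v$ on $[-L,L]$, and so is identified there for almost every $(x,y)$. The difficulty is that each pair of types sees $F$ through a different unknown convolution. The next lemma removes these convolutions.

**Lemma 3.1.** *Let $H$ be bounded and measurable, and let $\mu_{\pm1},\nu_{\pm1}$ be finite nonzero measures on $[-R,R]$. In the game*
$$
\Pi((a,u),(b,s))=ab\iint H(u+s+\alpha+\beta)\,\mu_a(d\alpha)\,\nu_b(d\beta),
$$
*there are mixed strategies $p^*,q^*$ with $\Pi(p^*,\cdot)\equiv0$ and $\Pi(\cdot,q^*)\equiv0$. In particular, $\operatorname{val}\Pi=0$.*

*Proof.* See Appendix A.1.

For a tetrad $\sigma$ and $|\Delta|\le4\bar B$, consider the observable game
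$$
\Pi_{\sigma,\Delta}((a,u),(b,s))=ab\,P\big(u+s+ab\,\Delta/4,\;x_a,\;y_b\big).
$$
For any shifts $u_a$ and $s_b$, the four regressor values $u_a+s_b+ab\Delta/4$ have contrast $\Delta$. Say that a player *wins* if some mixed strategy gives her a strictly positive gain against every pure strategy of her opponent.

**Theorem 3.1.** *Let Assumptions 2.1, 3.1.1 and 3.1.2 hold. For almost every $\sigma$ and all $|\Delta|\le4\bar B$, Row wins if and only if $\Delta+\tilde W_\sigma'\theta_0>0$, and Column wins if and only if $\Delta+\tilde W_\sigma'\theta_0<0$. If $\bar A<\infty$, then*
$$
\operatorname{sign}\left(\operatorname{val}\Pi_{\sigma,\Delta}\right)=\operatorname{sign}\big(\Delta+\tilde W_\sigma'\theta_0\big).
$$

**Corollary 3.1.** *Suppose also that $\Gamma_0=\mathbb E[\tilde W_\sigma\tilde W_\sigma']$ is nonsingular, where $\sigma$ consists of four independent draws of $X_i$. Let $\Delta_\sigma$ be the unique $\Delta$ at which neither player wins. Then*
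$$
\theta_0=-\Gamma_0^{-1}\,\mathbb E\big[\tilde W_\sigma\Delta_\sigma\big].
$$

*Proofs.* See Appendix A.1.

To see what the shifts achieve, suppose they are forbidden. The game is then $2\times2$, with value $(P_{++}P_{--}-P_{+-}P_{-+})/\sum_{a,b}P_{ab}$. The numerator is the cross-product difference that removes fixed effects under an exponential link (Jochmans, 2017), which is the sparse limit of the logit.

Under other links this difference can have either sign. If $F$ is linear with unit slope, $S_i=1$, and the types have fixed effects $\alpha_\pm,\beta_\pm$, it equals $-(\alpha_+-\alpha_-)(\beta_+-\beta_-)$ at $\theta_0=0$, $\Delta=0$. With shifts, the sign is correct for every $F$.

### 3.2 Sharpness of the Support Condition

For a small parameter set, (3) requires $L$ to be slightly larger than $2\bar A$. No smaller multiple of $\bar A$ suffices.

**Theorem 3.2.** *Let $X_i\in\{-1,1\}$, $W_{ij}=X_iX_j$ and $S_i=1$. Let $v_{ij}\in[-L,L]$ be independent of all attributes and fixed effects, and drop condition (3).*

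*(a) If $L<2\bar A$, then for every $\theta$ near zero there is a model with parameter $\theta$, i.i.d. agents, $|A_i|\le\bar A$, and a continuous strictly increasing $F$, such that all these models give the same distribution of $(D_{ij},v_{ij},X_i,X_j)$.*

*(b) If $L<\bar A$, the models can be chosen to give the same distribution of the entire observed network, for every $n$.*

*Proof.* See Appendix A.2.

Multiplying the functions $F$ by a common small constant gives the same conclusions at any level of sparsity.

## 4 Inference

From now on $\bar A$ and $L$ are finite and satisfy (3). Assumption 3.1.1 is no longer maintained.

### 4.1 Consistency and Rate of Convergence

Using only the attributes $X_i$, choose $K$ tetrads $\sigma_1,\dots,\sigma_K$ and $4K$ disjoint groups of agents $I_{k,a}$ and $J_{k,b}$. Write $w_{k,ab}$ and $\tilde W_k$ for the quantities in (4) that belong to $\sigma_k$. Call $\mathcal B_{k,ab}=I_{k,a}\times J_{k,b}$ a *block*.

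**Assumption 4.1.1.** *There are constants $\kappa>0$ and $\eta\ge0$ such that each group has at least $\kappa n$ members, $\|W_{ij}-w_{k,ab}\|\le\eta$ on $\mathcal B_{k,ab}$, and*
$$
\max_k|\tilde W_k'\gamma|/4\ge(\eta+\kappa)\|\gamma\|\quad\text{for all }\gamma\in\mathbb R^K.
$$

This is a sample version of the rank condition. Suppose the $X_i$ are i.i.d., $g_0$ is continuous on their support, and $\Gamma_0$ is nonsingular. Pick $K$ tetrads of support points with linearly independent contrasts. Divide the agents evenly among the $4K$ roles, and keep those in a small fixed ball around the corresponding point. The assumption then holds with probability tending to one. The balls do not shrink with $n$.

**Assumption 4.1.2.** *The mean of $S_i$ in each group is at least $\kappa$, and $n^{-1}\sum_iS_i^2\le C_0$. On $[-T,T]$, $F\le\rho$ and the difference quotients of $F$ lie in $[\lambda,\rho]$. The numbers $\rho\ge\lambda>0$ are unknown and may depend on $n$.*

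When $F$ is of order $\rho$ over the range of the index, the expected number of links is of order $n^2\rho$. Bounded degree corresponds to $\rho\asymp1/n$.

Fix an infinitely differentiable density $\phi$ supported in $[-h,h]$, where $h=L-2\bar A-5\bar B$. This bandwidth does not shrink either. On $\mathcal B_{k,ab}$, let $W^\circ_{ij}=W_{ij}-w^{\rm row}_{k,a}-w^{\rm col}_{k,b}$. Given weights $\omega_{ij}\in[0,\bar\omega]$, define
$$
\widehat G_{k,ab}(t,\theta)=\frac1{|\mathcal B_{k,ab}|}\sum_{(i,j)\in\mathcal B_{k,ab}}\omega_{ij}D_{ij}\,\phi\big(v_{ij}+\theta'W^\circ_{ij}-t\big),\qquad |t|\le2R.
$$
Since $|\theta'W_{ij}^\circ|\le3\bar B$, only dyads with $|v_{ij}|\le L$ enter. Let $\widehat\Pi_k^\theta$ be the game with payoff $ab\,\widehat G_{k,ab}(u+s,\theta)$. The estimator makes these $K$ games as nearly fair as possible:
$$
\widehat\theta_n\in\arg\min_{\theta\in\Theta}\ \max_k\big|\operatorname{val}\widehat\Pi_k^\theta\big|.\tag{6}
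$$
On a grid of shifts, each value is a linear program. Here and below, minimizers are chosen measurably.

The weights should make $v_{ij}$ look uniformly distributed and unrelated to the identities of $i$ and $j$. To measure how well they do so, let $\xi_m=\pi m/(2T)$ for $m\in\mathbb Z$, and put
$$
\psi_{ij}(v)=\phi\big(v+\theta'W_{ij}^\circ-t\big)\exp\{\mathrm i\,\xi_m(v+W_{ij}'\vartheta)\}.
$$
For a block $\mathcal B$, let $E_{\mathcal B}(m,t,\theta,\vartheta)$ be the matrix with entries $\omega_{ij}\psi_{ij}(v_{ij})-\int\psi_{ij}(v)\,dv$. The *imbalance* of the weights is
$$
\mathcal I(\omega)=\max_{\mathcal B}\ \sup_{m\in\mathbb Z,\ |t|\le2R,\ \theta,\vartheta\in\Theta}\ \frac{\|E_{\mathcal B}(m,t,\theta,\vartheta)\|_{\rm op}}{n\,(1+|m|)^{1/4}}.
$$
It depends only on observed covariates, and it is convex and continuous in $\omega$. Let $\widehat\omega$ minimize it over weights in $[0,\bar\omega]$.

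In this subsection, $c$ and $C$ are positive constants that depend only on $K$, $\Theta$, $g_0$, $\bar A$, $L$, $\kappa$, $C_0$, $\bar\omega$ and $\phi$.

**Theorem 4.1.** *Under Assumptions 2.1, 4.1.1 and 4.1.2, for any $\Omega_n$-measurable weights in $[0,\bar\omega]$,*
$$
\mathbb E\big[\|\widehat\theta_n-\theta_0\|\ \big|\ \Omega_n\big]\le C\,\frac\rho\lambda\left(\frac1{n\sqrt\rho}+\mathcal I(\omega)\right).
$$

*Proof.* See Appendix A.3.

This bound holds for every $n$ and every admissible configuration of fixed effects. I next consider two ways in which $v_{ij}$ may be generated.

**Assumption 4.1.3 (dyad-level variation).** *There is a $\sigma$-field $\mathcal G\subset\Omega_n$, containing the attributes, given which the $v_{ij}$, $i<j$, are independent with densities $f_{ij}\ge1/\bar\omega$ on $[-L,L]$.*

The densities may be unknown, nonsmooth and different for every dyad. They may depend on $A_i$ and $A_j$, and the fixed effects may depend on the realized array $(v_{ij})$. There is thus no exclusion restriction. The alternative design covers a regressor built entirely from agents' characteristics, as in Candelaria (2020).

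**Assumption 4.1.4 (special regressor).** *The vectors $\zeta_i=(v_i,X_i,A_i,S_i)$ are i.i.d., and $v_i$ is independent of $(A_i,S_i)$ given $X_i$. Moreover, $v_{ij}=g_1(v_i,v_j,\varepsilon_{ij})$, where $g_1$ is symmetric in $(v_i,v_j)$ and the possibly degenerate $\varepsilon_{ij}$ are i.i.d. and independent of the $\zeta_i$. Given $(X_i,X_j)$, $v_{ij}$ has a density $f_{ij}\ge1/\bar\omega$ on $[-L,L]$.*

In either design, let $\omega^*_{ij}=\mathbf 1[|v_{ij}|\le L]/f_{ij}(v_{ij})$.

**Theorem 4.2.** *Let Assumption 2.1 hold, and let $\mathcal E$ be the event that Assumptions 4.1.1 and 4.1.2 hold.*

*(a) Under Assumption 4.1.3, the estimator with weights $\widehat\omega$ satisfies*
$$
\mathbb E\big[\|\widehat\theta_n-\theta_0\|\,\mathbf 1_{\mathcal E}\big]\le C\,\frac\rho\lambda\left(\frac1{n\sqrt\rho}+\frac1{\sqrt n}\right).\tag{7}
$$

*(b) Under Assumption 4.1.4, (7) holds with weights $\omega^*$. Replacing them by $\Omega_n$-measurable estimates $\tilde\omega$ adds $\{\mathbb E\,n^{-2}\sum_{i<j}(\tilde\omega_{ij}-\omega_{ij}^*)^2\}^{1/2}$ inside the parentheses.*

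*(c) Under Assumption 4.1.3 with $\mathcal G$-measurable fixed effects and weights $\omega^*$, (7) holds without the term $1/\sqrt n$.*

*(d) Let $\rho\le1$. Suppose it is known that $A_i=0$, $S_i=1$ and $F(t)=\frac\rho2e^{\min(t,T)-T}$. For any fixed covariates, every estimator has maximal expected error over $\Theta$ of at least $c\min\{1,1/(n\sqrt\rho)\}$.*

*Proof.* See Appendix A.4.

Suppose $\lambda\asymp\rho$. This holds under rare meetings for any error density that is bounded and bounded away from zero on $[-T,T]$. If the average degree is bounded or vanishing, parts (a) and (d) show that the minimax rate is the square root of the number of links. At bounded degree this is $\sqrt n$.

Part (c) gives the optimal rate at every level of sparsity when the densities are known. I do not claim that (a) is optimal when degrees diverge. If bounded degree comes from a drifting intercept with normal errors, then $\rho$ and $\lambda$ are both $n^{-1+o(1)}$, and (7) is $n^{-1/2+o(1)}$.

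### 4.2 Asymptotic Distribution

The value of a game need not be differentiable in its payoffs, and the strategies in Lemma 3.1 need not be unique. Nevertheless, the expected payoff at $\theta_0$ is zero whenever *either* player uses such a strategy. This double robustness yields a normal limit.

**Assumption 4.2.1.** *Assumption 4.1.4 holds with known densities, and its distributions and $g_1$ do not change with $n$. In addition:*

1. *$\theta_0$ is interior to $\Theta$, and $\kappa\le S_i\le C_0$.*
2. *On $[-T,T]$, $F=\Lambda/n$ for a fixed positive function $\Lambda$ whose difference quotients are bounded and bounded away from zero.*
3. *The tetrads are fixed. The groups are defined by $X_i$ belonging to fixed disjoint sets of positive probability, which satisfy the two conditions involving $\eta$ in Assumption 4.1.1.*

An independent random label can be appended to $X_i$ to make these sets disjoint.

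Split the agents into two halves by their index, and use the weights $\omega^*$. On the first half, compute (6) and call it $\tilde\theta$. For a function $f$ on $\{-1,1\}\times[-R,R]$, let $\|f\|_{C^1}=\sup|f|+\sup|f'|$, where the derivative is in the shift. Still on the first half, let
$$
\widehat p_k\in\arg\min_p\big\|\widehat\Pi_k^{\tilde\theta}(p,\cdot)\big\|_{C^1},\qquad
\widehat q_k\in\arg\min_q\big\|\widehat\Pi_k^{\tilde\theta}(\cdot,q)\big\|_{C^1}.
$$

Now form the blocks from the second half. For $(i,j)\in\mathcal B_{k,ab}$, put
$$
Y_{ij}(\theta)=\frac{n^2\,ab}{|\mathcal B_{k,ab}|}\,\omega_{ij}^*D_{ij}\iint\phi\big(v_{ij}+\theta'W_{ij}^\circ-u-s\big)\,\widehat p_k(a,du)\,\widehat q_k(b,ds).
$$
Let $\widehat\Psi_k(\theta)=n^{-1}\sum Y_{ij}(\theta)$, where the sum runs over the four blocks of game $k$. Let $\widehat Q$ be the Jacobian of $\widehat\Psi=(\widehat\Psi_1,\dots,\widehat\Psi_K)'$ at $\tilde\theta$. The one-step estimator is
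$$
\check\theta_n=\tilde\theta-\widehat Q^{-1}\widehat\Psi(\tilde\theta).
$$

Let $\widehat e_{ij}$ be $Y_{ij}(\tilde\theta)$ minus its block average. With $i$ ranging over the row agents and $j$ over the column agents of game $k$, define
$$
\widehat\Upsilon_k=\frac1n\Big\{\sum_i\Big(\sum_j\widehat e_{ij}\Big)^2+\sum_j\Big(\sum_i\widehat e_{ij}\Big)^2-\sum_{i,j}\widehat e_{ij}^{\,2}\Big\}.\tag{8}
$$
Let $\widehat\Upsilon=\operatorname{diag}(\widehat\Upsilon_1,\dots,\widehat\Upsilon_K)$.

**Theorem 4.3.** *Under Assumptions 2.1 and 4.2.1, $\check\theta_n-\theta_0=O_p(n^{-1/2})$ and*
$$
\sqrt n\,\widehat\Upsilon^{-1/2}\,\widehat Q\,\big(\check\theta_n-\theta_0\big)\Rightarrow N(0,I_K).
$$

*Proof.* See Appendix A.5.

Unlike the bounds in Section 4.1, this limit is pointwise in the data generating process.

## 5 Conclusion

Estimating homophily in a network of bounded degree does not require logistic errors. Random shifts of one regressor can equalize the distribution of the fixed effects across groups, and the value of a zero-sum game exploits this without estimating those distributions. The resulting estimator attains the parametric rate with a regressor of bounded support.

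I have not derived the efficiency bound at bounded degree, which may depend on information in paths longer than one link. Nor do the results cover a regressor that is both built entirely from agents' characteristics and arbitrarily related to their fixed effects.

## A Appendix

### A.1 Proofs of Lemma 3.1, Theorem 3.1 and Corollary 3.1

*Lemma 3.1.* Let $m$ be the sum of the masses of $\mu_1$ and $\mu_{-1}$. Set $p^*(a,du)=\mu_{-a}(du)/m$, which is a probability measure. Since convolution is commutative,
$$
\Pi(p^*,(b,s))=\frac bm\iint H(z+s+\beta)\,\big(\mu_{-1}*\mu_1-\mu_1*\mu_{-1}\big)(dz)\,\nu_b(d\beta)=0.
$$
Define $q^*$ in the same way from $\nu_{\pm1}$. The strategy $p^*$ gives $\operatorname{val}\Pi\ge0$. For any $p$, $\inf_{(b,s)}\Pi(p,(b,s))\le\Pi(p,q^*)=0$, so $\operatorname{val}\Pi\le0$. ∎

*Theorem 3.1.* Let $\mu_a$ be $\mu_{x_a}$ translated by $\theta_0'w_a^{\rm row}$, and let $\nu_b$ be $\mu_{y_b}$ translated by $\theta_0'w_b^{\rm col}$. These are finite nonzero measures on $[-R,R]$. Put $\delta=(\Delta+\tilde W_\sigma'\theta_0)/4$. By (4) and (5),
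$$
\Pi_{\sigma,\Delta}((a,u),(b,s))=ab\iint F(u+s+\alpha+\beta+ab\,\delta)\,\mu_a(d\alpha)\,\nu_b(d\beta).
$$
For $|\Delta|\le4\bar B$, the regressor values used are at most $2R+\bar B\le L$ in absolute value, so $F$ is evaluated in $[-T,T]$. Every payoff is therefore strictly increasing in $\delta$, for either sign of $ab$. The point $\delta=0$ is in the permitted range because $|\tilde W_\sigma'\theta_0|\le4\bar B$.

At $\delta=0$, Lemma 3.1 supplies $p^*$ and $q^*$, and each prevents the opponent from winning. If $\delta>0$, then $p^*$ earns a strictly positive payoff against every $(b,s)$, so Row wins and Column cannot. The case $\delta<0$ is symmetric.

If $R<\infty$, the payoffs are continuous on a compact set. These strict inequalities then hold uniformly, which gives the sign of the value. ∎

*Corollary 3.1.* By the theorem, $\Delta_\sigma=-\tilde W_\sigma'\theta_0$. Multiply by $\tilde W_\sigma$ and take expectations. ∎

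### A.2 Proof of Theorem 3.2

**Part (a).** Rescale the index so that $\bar A=1/2$ and $L<1$. Choose $\ell=1-2\tau$ with $\max\{L,1/2\}<\ell<1$. Let $F$ be a distribution function with a continuous positive density such that
$$
F(j+t)=\gamma_je^t\quad\text{for }t\in[\tau,1-\tau],\qquad(\gamma_{-2},\gamma_{-1},\gamma_0,\gamma_1)=(1,3,9,30)/100.
$$
Such an $F$ exists because $\gamma_{j+1}>e\gamma_j$ and $e\gamma_1<1$.

Let $M$ be a nonsingular $2\times2$ matrix with positive entries and unit row sums. Its row $a$ gives the probabilities of $A_i=-1/2$ and $A_i=1/2$ when $X_i=a$. With parameter zero, the matrix of link probabilities $P(v,a,b)$ is $MH(v)M'$, where
$$
H(v)=\begin{pmatrix}F(v-1)&F(v)\\F(v)&F(v+1)\end{pmatrix}.
$$
Let $P_\theta(v)$ be the symmetric matrix with entries $P(v-ab\,\theta,a,b)$.

Take $|\theta|\le\tau$ and $t\in[1-\ell,\ell]$. Each of $P_\theta(t)$ and $P_\theta(t-1)$ is $e^t$ times a matrix free of $t$, and $P_0(t)$ is nonsingular. For small $\theta$, the matrix $Q_\theta=P_\theta(t-1)P_\theta(t)^{-1}$ is therefore free of $t$ and continuous in $\theta$. Moreover,
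$$
M^{-1}Q_0M=\begin{pmatrix}1&3\\3&9\end{pmatrix}\begin{pmatrix}3&9\\9&30\end{pmatrix}^{-1}=\begin{pmatrix}1/3&0\\1&0\end{pmatrix}.
$$

Write $\iota=(1,1)'$. The vectors $\iota=M\iota$ and $Q_0\iota=M(1/3,1)'$ are linearly independent. For small $\theta$ there is thus a unique row vector $z_\theta$ with $z_\theta\iota=z_\theta Q_\theta\iota=1$, and it is continuous in $\theta$.

Let $N_\theta$ have first row $z_\theta Q_\theta$ and second row $z_\theta$. The last display gives $z_0=(0,1)M^{-1}$ and $N_0=M^{-1}$. Hence $M_\theta=N_\theta^{-1}$ has positive entries and unit row sums for small $\theta$.

Put $H_\theta(v)=N_\theta P_\theta(v)N_\theta'$. For $|v|\le\ell$, define $F_\theta(v-1)$, $F_\theta(v)$ and $F_\theta(v+1)$ as its $(1,1)$, $(1,2)$ and $(2,2)$ entries. These definitions overlap only at the points $t-1$ and $t$ with $t\in[1-\ell,\ell]$. They agree there, because the first row of $H_\theta(t)$ is
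$$
z_\theta Q_\theta P_\theta(t)N_\theta'=z_\theta P_\theta(t-1)N_\theta',
$$
which is the second row of $H_\theta(t-1)$.

So $F_\theta$ is well defined on $[-1-\ell,1+\ell]$. As $\theta\to0$, it and its derivative converge uniformly to $F$ and $F'$. For small $\theta$ it therefore extends to a continuous, strictly increasing distribution function.

Finally, let $|\theta|\le\ell-L$ and $|v|\le L$. The model $(\theta,F_\theta,M_\theta)$ has link probability
$$
\big[M_\theta H_\theta(v+ab\,\theta)M_\theta'\big]_{ab}=\big[P_\theta(v+ab\,\theta)\big]_{ab}=P(v,a,b).
$$

**Part (b).** Let $A_i=\bar AX_i$ and $|\theta|<\bar A-L$. For the three kinds of dyad, the index lies in intervals of half-length $L$ centered at $-2\bar A+\theta$, $-\theta$ and $2\bar A+\theta$. These intervals are disjoint and in increasing order. Let $\chi_\theta$ be an increasing piecewise linear bijection of $\mathbb R$ that translates each onto its counterpart at $\theta=0$. For any continuous, strictly increasing distribution function $F$, the models $(\theta,F\circ\chi_\theta)$ and $(0,F)$ give every dyad the same conditional link probability. ∎

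### A.3 Proof of Theorem 4.1

For a block $\mathcal B=\mathcal B_{k,ab}$, define
$$
G_{k,ab}(t,\theta)=\frac1{|\mathcal B|}\sum_{(i,j)\in\mathcal B}S_iS_j\int F(v+W_{ij}'\theta_0+A_i+A_j)\,\phi\big(v+\theta'W_{ij}^\circ-t\big)\,dv.
$$
Let $\Pi_k^\theta$ have payoff $ab\,G_{k,ab}(u+s,\theta)$. Let $\epsilon$ be the supremum of $|\widehat G-G|$ over blocks, $|t|\le2R$ and $\theta\in\Theta$.

**Step 1. A deterministic bound.** Put $A_i^\circ=A_i+\theta_0'w^{\rm row}_{k,a}$ on $I_{k,a}$, and $A_j^\circ=A_j+\theta_0'w^{\rm col}_{k,b}$ on $J_{k,b}$. These numbers lie in $[-R,R]$. With $\gamma=\theta_0-\theta$, a change of variable gives
$$
G_{k,ab}(t,\theta)=\frac1{|\mathcal B|}\sum_{(i,j)\in\mathcal B}S_iS_j\int F\big(z+t+\gamma'W_{ij}^\circ+A_i^\circ+A_j^\circ\big)\,\phi(z)\,dz.
$$
For every $\theta\in\Theta$, $F$ is evaluated only in $[-T,T]$.

At $\gamma=0$, apply Lemma 3.1 with $H(t)=\int F(z+t)\phi(z)\,dz$, with $\mu_a=|I_{k,a}|^{-1}\sum_{i\in I_{k,a}}S_i\delta_{A_i^\circ}$, and with $\nu_b$ defined likewise. This shows that $\operatorname{val}\Pi_k^{\theta_0}=0$ for all $k$.

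For $\gamma\ne0$, choose $k$ with $|\tilde W_k'\gamma|/4\ge(\eta+\kappa)\|\gamma\|$, and let $e$ be the sign of $\tilde W_k'\gamma$. By (4), $\|ab\,W_{ij}^\circ-\tilde W_k/4\|\le\eta$. Thus $e\,ab\,\gamma'W_{ij}^\circ\ge\kappa\|\gamma\|$ on all four blocks. The slope of $F$ is at least $\lambda$, and the block mean of $S_iS_j$ is at least $\kappa^2$. Hence
$$
e\,\big(\Pi_k^\theta-\Pi_k^{\theta_0}\big)\ge\lambda\kappa^3\|\gamma\|\quad\text{at every pair of strategies.}\tag{9}
$$
It follows that $\max_k|\operatorname{val}\Pi_k^\theta|\ge\lambda\kappa^3\|\theta-\theta_0\|$.

The sample criterion in (6) is within $\epsilon$ of this maximum for every $\theta$. It is at most $\epsilon$ at $\theta_0$, and hence also at $\widehat\theta_n$. Therefore
$$
\|\widehat\theta_n-\theta_0\|\le2\epsilon/(\lambda\kappa^3).\tag{10}
$$

**Step 2. Sampling error.** On an interval $I$, $\sup_I|Z|\le|I|^{-1}\int_I|Z|+\int_I|Z'|$. Apply this in each coordinate to a smooth random function $Z$ on $[-2R,2R]\times\Theta$. This yields
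$$
\mathbb E\sup|Z|\le C\max_{\alpha\in\{0,1\}^{K+1}}\ \sup_{t,\theta}\big(\mathbb E|\partial^\alpha Z(t,\theta)|^2\big)^{1/2},\tag{11}
$$
and the same holds for conditional expectations.

Take $Z=\widehat G-\mathbb E[\widehat G\mid\Omega_n]$. Each $\partial^\alpha Z$ is a block average of conditionally independent centered links. Their coefficients are bounded, and vanish unless $|v_{ij}|\le L$. The conditional variance is therefore at most $C|\mathcal B|^{-2}\sum\rho S_iS_j\le C\rho/n^2$. By (11), $\mathbb E[\sup|Z|\mid\Omega_n]\le C\sqrt\rho/n$.

**Step 3. Bias.** Extend $F$ from $[-T,T]$ by reflection to a function of period $4T$. The extension is bounded by $\rho$ and is $\rho$-Lipschitz. By Parseval's identity, its Fourier coefficients $F_m$ satisfy $\sum_m(1+m^2)|F_m|^2\le C\rho^2$. By the Cauchy–Schwarz inequality,
$$
\sum_m(1+|m|)^{1/4}|F_m|\le C\rho.
$$
In particular, the Fourier series converges uniformly to the extension. Substituting it gives
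$$
\mathbb E[\widehat G\mid\Omega_n]-G=\frac1{|\mathcal B|}\sum_mF_m\sum_{(i,j)\in\mathcal B}\big(S_ie^{\mathrm i\xi_mA_i}\big)\,\big[E_{\mathcal B}(m,t,\theta,\theta_0)\big]_{ij}\,\big(S_je^{\mathrm i\xi_mA_j}\big).
$$
Whatever the $A_i$ are, each vector in this bilinear form has norm at most $\sqrt{C_0n}$. Since $|\mathcal B|\ge\kappa^2n^2$, the expression has modulus at most $C\rho\,\mathcal I(\omega)$.

Steps 2 and 3 give $\mathbb E[\epsilon\mid\Omega_n]\le C(\sqrt\rho/n+\rho\,\mathcal I(\omega))$. The theorem follows from (10). ∎

### A.4 Proof of Theorem 4.2

**Part (a).** I use Theorem 4.4.5 of Vershynin (2018) in the following form. If a real matrix has at most $n$ rows and columns, and independent centered entries bounded by $M$, then its operator norm exceeds $C_1M(\sqrt n+x)$ with probability at most $2e^{-x^2}$. Here $x>0$ is arbitrary and $C_1$ is absolute.

Condition on $\mathcal G$ and take $\omega=\omega^*$. The row and column groups of a block are disjoint, so the entries of $E_{\mathcal B}$ are independent. They are bounded by $C$. They are centered because $\psi_{ij}$ is supported in $[-L,L]$.

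The entries are Lipschitz in $(t,\theta,\vartheta)$ with constant $C(1+|m|)$. Take a grid of mesh $1/\{n(1+|m|)\}$ in these variables. It has at most $\{Cn(1+|m|)\}^{2K+1}$ points, and moving to the nearest one changes the operator norm by at most $C$.

At each grid point, apply the cited bound to the real and imaginary parts, with $x=(1+|m|)^{1/4}(\sqrt n+y)$ and $y\ge0$. A union bound gives
$$
\Pr\big[n\,\mathcal I(\omega^*)>C(\sqrt n+y)\mid\mathcal G\big]\le Ce^{-y^2}\sum_m\{n(1+|m|)\}^{2K+1}e^{-n\sqrt{1+|m|}}.
$$
With $z=n\sqrt{1+|m|}$, the summand is at most $z^{4K+2}e^{-z}\le Cz^{-4}\le C(1+|m|)^{-2}$. The sum is thus bounded uniformly in $n$.

Integrating over $y$ gives $\mathbb E\,\mathcal I(\widehat\omega)\le\mathbb E\,\mathcal I(\omega^*)\le C/\sqrt n$. Now apply Theorem 4.1 on $\mathcal E$. The unknown densities serve only to show that weights with small imbalance exist.

**Parts (b) and (c).** In (b), let $\mathcal G$ be generated by all the $(X_i,A_i,S_i)$. In both parts, $\mathcal E\in\mathcal G$ and $v_{ij}$ has density $f_{ij}$ given $\mathcal G$. Hence $\mathbb E[\widehat G\mid\mathcal G]=G$ under the weights $\omega^*$.

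Each summand of $\partial^\alpha\widehat G$, before division by $|\mathcal B|$, has conditional second moment at most $C\rho S_iS_j$. In (c) the summands are conditionally independent, so the variance is at most $C\rho/n^2$.

In (b), summands of disjoint dyads are conditionally independent. Those of $(i,j)$ and $(i,j')$ have covariance at most $C\rho^2S_i^2S_jS_{j'}$ in absolute value, because links are independent given $\Omega_n$. The analogous bound holds for a shared column agent. The variance is therefore at most $C(\rho/n^2+\rho^2/n)$. Both bounds now follow from (11) and (10).

Replacing $\omega^*$ by $\tilde\omega$ changes $\widehat G$ uniformly by at most
$$
Cn^{-2}\sum_{i<j}|\tilde\omega_{ij}-\omega^*_{ij}|\,D_{ij}\,\mathbf 1[|v_{ij}|\le L].
$$
By the Cauchy–Schwarz inequality, on $\mathcal E$ its expectation given $\Omega_n$ is at most $C\rho\{n^{-2}\sum(\tilde\omega_{ij}-\omega_{ij}^*)^2\}^{1/2}$. This gives the additional term.

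**Part (d).** Here $F\le\rho/2\le1/2$ and $\log F$ is 1-Lipschitz. Let $r$ and $r'$ be a dyad's link probabilities under $\theta$ and $\theta'$. The Kullback–Leibler divergence between the two Bernoulli laws is at most
$$
\frac{(r-r')^2}{r'(1-r')}\le C\rho\|\theta-\theta'\|^2.
$$
Choose two points of $\Theta$ at distance $c\min\{1,1/(n\sqrt\rho)\}$, with $c$ so small that the divergence between the two networks is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The expected errors of any estimator at the two points then add to at least half the distance between them. ∎

### A.5 Proof of Theorem 4.3

Condition throughout on group memberships. With probability tending to one, each group has at least $cn$ members in each half. The $\zeta_i$ remain independent, and are identically distributed within groups. Constants may now depend on the data generating process.

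**Step 1. The population game.** Let $\bar G_{k,ab}=\mathbb E[n\widehat G_{k,ab}]$, and let $\bar\Pi_k^\theta$ be the corresponding game. The function $\bar G$ is smooth, and depends neither on $n$ nor on the half used.

Step 1 of Appendix A.3 applies, with expectations in place of group averages and $\Lambda$ in place of $F$. Thus $\bar\Pi_k^{\theta_0}$ has strategies $p_k^*,q_k^*$ as in Lemma 3.1, and (9) holds with a constant $c>0$ in place of $\lambda\kappa^3$.

The variance calculation for Theorem 4.2(b) applies to derivatives of any fixed order. Together with (11), it shows that on each half $n\widehat G-\bar G$ and its first two derivatives are uniformly $O_p(n^{-1/2})$. As in (10), $\tilde\theta-\theta_0=O_p(n^{-1/2})$.

**Step 2. The estimated strategies cause no first-order bias.** Fix $k$ and write $\bar\Pi=\bar\Pi_k^{\theta_0}$. By Step 1, the first-half payoff $n\widehat\Pi_k^{\tilde\theta}$ differs from $\bar\Pi$ by $O_p(n^{-1/2})$ uniformly, and so do its derivatives in the shifts. Comparing the minimizers $\widehat p_k,\widehat q_k$ with $p_k^*,q_k^*$ gives
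$$
\|\bar\Pi(\widehat p_k,\cdot)\|_{C^1}+\|\bar\Pi(\cdot,\widehat q_k)\|_{C^1}=O_p(n^{-1/2}).\tag{12}
$$

Let $\mathcal P_0=\{p:\bar\Pi(p,\cdot)\equiv0\}$, and define
$$
d(p)=\inf_{p_0\in\mathcal P_0}\ \sup_{\|f\|_{C^1}\le1}\Big|\int f\,d(p-p_0)\Big|.
$$
Suppose $\sup|\bar\Pi(p_m,\cdot)|\to0$. Every subsequence of $(p_m)$ has a weakly convergent further subsequence, and its limit lies in $\mathcal P_0$. By the Arzelà–Ascoli theorem, the convergence is uniform over $\|f\|_{C^1}\le1$. Hence $d(p_m)\to0$.

It follows from (12) that $d(\widehat p_k)=o_p(1)$. Since $\bar\Pi(p_0,\widehat q_k)=0$ for all $p_0\in\mathcal P_0$,
$$
|\bar\Pi(\widehat p_k,\widehat q_k)|\le d(\widehat p_k)\,\|\bar\Pi(\cdot,\widehat q_k)\|_{C^1}=o_p(n^{-1/2}).\tag{13}
$$

**Step 3. Central limit theorem.** Condition also on the first half. All bounds in this step and the next are uniform in the strategies. Write $Y_{ij}=Y_{ij}(\theta_0)$ and $e_{ij}=Y_{ij}-\mathbb EY_{ij}$. Let $Z_k=n^{-1/2}\sum e_{ij}$, summed over game $k$, and let $\Upsilon_k=\operatorname{Var}Z_k$. By (13),
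$$
\sqrt n\,\widehat\Psi_k(\theta_0)=Z_k+o_p(1).
$$

Given $\zeta=(\zeta_i)$, the $Y_{ij}$ are independent, bounded by $C$, and nonzero with probability at most $C/n$. Decompose $Z_k$ into three uncorrelated parts:
$$
Z^{(1)}=n^{-1/2}\sum\big(e_{ij}-\mathbb E[e_{ij}\mid\zeta]\big),\qquad
Z^{(2)}=n^{-1/2}\sum\big(\mathbb E[e_{ij}\mid\zeta_i]+\mathbb E[e_{ij}\mid\zeta_j]\big),
$$
and a remainder $Z^{(3)}$. The remainder is a sum of at most $n^2$ uncorrelated terms of size $O(n^{-3/2})$, so its variance is $O(1/n)$.

Given $\zeta$, $Z^{(1)}$ is a sum of independent centered terms of size $O(n^{-1/2})$, with variance $V=n^{-1}\sum\operatorname{Var}(Y_{ij}\mid\zeta)\le C$. The terms of $V$ are $O(n^{-2})$ and are independent for disjoint dyads, so $\operatorname{Var}V=O(1/n)$. Grouped by agent, $Z^{(2)}$ is also a sum of independent centered terms of size $O(n^{-1/2})$.

A third-order expansion of the characteristic functions gives, uniformly for bounded $x$,
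$$
\mathbb E\big[e^{\mathrm ixZ^{(1)}}\mid\zeta\big]=e^{-x^2\mathbb EV/2}+o_p(1),\qquad
\mathbb E\,e^{\mathrm ixZ^{(2)}}=e^{-x^2\operatorname{Var}(Z^{(2)})/2}+o(1).
$$
Since $Z^{(2)}$ is a function of $\zeta$, it follows that $\mathbb Ee^{\mathrm ixZ_k}=e^{-x^2\Upsilon_k/2}+o(1)$. Also $\Upsilon_k\le C$.

To bound $\Upsilon_k$ below, note that $\phi$, $\widehat p_k$ and $\widehat q_k$ have unit mass. Hence $\sum\mathbb E|Y_{ij}|\ge n\kappa^2\Lambda(-T)$. Since $\sum\Pr[Y_{ij}\ne0]\le Cn$, the Cauchy–Schwarz inequality gives $\sum\mathbb EY_{ij}^2\ge cn$. Therefore $\Upsilon_k\ge\mathbb EV\ge c-O(1/n)$.

The $K$ games use disjoint sets of agents, so the $Z_k$ are conditionally independent. Thus $(Z_k/\sqrt{\Upsilon_k})_{k\le K}\Rightarrow N(0,I_K)$, conditionally and hence unconditionally.

**Step 4. Variance estimation.** First put $e_{ij}$ in place of $\widehat e_{ij}$ in (8). The result has expectation $\Upsilon_k$, because disjoint dyads are independent.

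Let $d_i$ count the links of $i$ with $|v_{ij}|\le L$. Given $\zeta$, it is dominated by a binomial$(n,C/n)$ variable, and $\sum_j|e_{ij}|\le C(1+d_i)$. Given the column agents' $\zeta_j$, the variables $(\sum_je_{ij})^2$ are therefore independent across $i$, with bounded second moments. So $n^{-1}\sum_i(\sum_je_{ij})^2$ is within $O_p(n^{-1/2})$ of its conditional mean.

Next,
$$
\mathbb E\Big[\Big(\sum_je_{ij}\Big)^2\,\Big|\,\zeta\Big]=\sum_j\operatorname{Var}(Y_{ij}\mid\zeta)+\Big(\sum_j\mathbb E[e_{ij}\mid\zeta]\Big)^2,
$$
and this changes by $O(1/n)$ when one $\zeta_j$ changes. By the Efron–Stein inequality, the conditional mean has variance $O(1/n)$. The other two sums in (8) are handled in the same way.

To pass to $\widehat e_{ij}$, note that $|Y_{ij}(\tilde\theta)-Y_{ij}|\le C\|\tilde\theta-\theta_0\|D_{ij}\mathbf 1[|v_{ij}|\le L]$. By Step 1, each block average of $Y_{ij}(\tilde\theta)$ is within $O_p(n^{-3/2})$ of $\mathbb EY_{ij}$. Hence
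$$
\sum_j|\widehat e_{ij}-e_{ij}|\le O_p(n^{-1/2})(1+d_i)
$$
uniformly in $i$, and likewise for columns. This changes (8) by $O_p(n^{-1/2})\,n^{-1}\sum_i(1+d_i)^2=o_p(1)$. Thus $\widehat\Upsilon_k-\Upsilon_k=o_p(1)$.

**Step 5. Linearization.** Let $Q$ be the Jacobian at $\theta_0$ of $\theta\mapsto(\bar\Pi_k^\theta(\widehat p_k,\widehat q_k))_{k\le K}$. Inequality (9) holds at all strategies and $\theta_0$ is interior, so $\|Q\gamma\|\ge c\|\gamma\|$ for all $\gamma$.

By Step 1, $\widehat Q-Q=o_p(1)$, and the second derivatives of $\widehat\Psi$ are uniformly $O_p(1)$. Hence $\widehat Q^{-1}=O_p(1)$. A Taylor expansion around $\tilde\theta$ gives
$$
\sqrt n\,\widehat Q\big(\check\theta_n-\theta_0\big)=-\sqrt n\,\widehat\Psi(\theta_0)+O_p\big(\sqrt n\,\|\tilde\theta-\theta_0\|^2\big)=-(Z_1,\dots,Z_K)'+o_p(1).
$$
Steps 3 and 4 complete the proof. ∎
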